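# Sell or Hold: A short proof of NP-hardness from exact cover

Claude

*Autonomous unpublished manuscript*

## Abstract

In the discrete sell or hold problem (DSHP), $k$ of $n$ assets must be sold so as to maximize expected revenue. A sale takes place either now, at a known price, or later, at a price determined by one of $m$ listed scenarios. He, Ahmed and Nemhauser proved that DSHP is NP-hard when $m$ is part of the input and polynomially solvable when $m$ is constant. We give a short proof of the hardness theorem, directly from exact cover, which rests on the equality case of a bound for a single asset. A rescaling shows that hardness persists when every first-stage price is 1 and every second-stage price is 0 or 2. For constant $m$, we condense a known dynamic program into one product formula.

## 1 Introduction

The owner of $n$ indivisible assets has two dates on which to dispose of $k$ of them. On the first date she sees the current prices and a list of $m$ possible future price vectors, called scenarios, with their probabilities. She sells some assets and holds the others. On the second date she learns which scenario has occurred and completes her $k$ sales. Maximizing her expected revenue is the discrete sell or hold problem (DSHP).

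He, Ahmed and Nemhauser [4] introduced the problem. Their main theorem, that DSHP is NP-hard, is proved by transforming its objective function into that of uncapacitated facility location, whose own hardness is usually derived from a covering problem. They also solve the case of constant $m$ in polynomial time, by splitting it into integer programs with few constraints. Du [1] proved hardness with three distinct prices, which depend on the size of the instance. His proof starts from domination in 4-regular planar graphs, tunes a price ratio, and compares revenues to show that the assets held in an optimal solution form a dominating set, and then a minimum one. Goerigk, Kasperski and Zieliński [3] studied the equivalent minimization problem. They deduce strong NP-hardness from a reduction for the robust version [6], and give a dynamic program for constant $m$. Approximation schemes and their limits are treated in [7].

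The idea of our proof is to allow negative prices temporarily, and to set the current price of each asset equal to the expected positive part of its future price. Holding an asset then never earns more than selling it now. It earns the same only if the asset is sold in precisely the scenarios where its price is positive. When $k=n-1$, asking that no asset lose anything is the exact cover problem. The argument needs no intermediate optimization problem, no identity between objective functions and no exchange step. The choice of $k=n-1$ with equally likely scenarios comes from [4], and two price levels are used to encode an incidence matrix in [1]. What we add is the choice of first-stage prices and the asset-by-asset argument it permits.

Section 2 states the problem in two ways. Section 3 proves the hardness theorem and its refinement to the prices 0, 1 and 2. Section 4 treats constant $m$. The proof there streamlines the method of [3] and is not a new method.

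## 2 Two formulations for DSHP

### 2.1 An integer programming model

Write $N=\{1,\dots,n\}$ for the assets and $M=\{1,\dots,m\}$ for the scenarios, and let $0\le k\le n$. Scenario $j$ has probability $p_j$. Asset $i$ has price $r_i$ at the first stage and price $c_{ij}$ in scenario $j$. All data are rational. With $x_i$ and $y_{ij}$ indicating the corresponding sales, DSHP is

$$
\begin{array}{lll}
\max & \sum_{i\in N} r_i x_i+\sum_{i\in N}\sum_{j\in M}p_jc_{ij}y_{ij} & \\
\text{s.t.} & \sum_{i\in N}(x_i+y_{ij})=k, & j\in M,\\
& x_i+y_{ij}\le 1, & i\in N,\ j\in M,\\
& x_i,y_{ij}\in\{0,1\}, & i\in N,\ j\in M.
\end{array}
\tag{1}
$$

In [4] the variables $y_{ij}$ are relaxed to $y_{ij}\ge0$. The optimal value is the same, because for binary $x$ it is optimal in each scenario to sell the highest-priced remaining assets in full.

Prices in [4] are nonnegative, and our hardness results hold under that restriction. Negative prices may still be used along the way, since adding 1 to every price adds exactly $k$ to the value of every feasible solution.

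### 2.2 A covering model

We describe a solution by what it leaves unsold. A *plan* consists of the set $H\subseteq N$ of assets held at the first stage and, for each $i\in H$, the set $U_i\subseteq M$ of scenarios in which $i$ stays unsold. In these terms, (1) reads as follows.

- A plan is feasible if and only if every scenario lies in exactly $n-k$ of the sets $U_i$, $i\in H$.
- An asset $i\notin H$ earns $r_i$, and an asset $i\in H$ earns $\sum_{j\notin U_i}p_jc_{ij}$. The revenue of the plan is the sum of these earnings.

## 3 Complexity of DSHP

In this section $m$ is part of the input. An instance of *exact cover* is a list of sets $A_1,\dots,A_n\subseteq M$. The question is whether there is an $H\subseteq N$ such that every element of $M$ lies in exactly one of the sets $A_i$, $i\in H$. This problem is NP-complete [5], and it remains so when every $A_i$ has three elements [2, problem SP2]. We use no other outside result.

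**Theorem 1.** *DSHP with nonnegative prices is strongly NP-hard, even when $k=n-1$ and the scenarios are equally likely.*

*Proof.* From an instance of exact cover, define $k=n-1$, $p_j=1/m$ and

$$
c_{ij}=\begin{cases}-1, & j\in A_i,\\ +1, & j\notin A_i,\end{cases}
\qquad\qquad r_i=1-\frac{|A_i|}{m}.
$$

*Claim: some feasible plan has revenue at least $\sum_{i\in N}r_i$ if and only if an exact cover exists.*

The numbers $p_1c_{i1},\dots,p_mc_{im}$ are nonzero, and $r_i$ is the sum of the positive ones. So a held asset $i$ earns at most $r_i$, with equality if and only if $U_i=A_i$. An asset sold at the first stage earns exactly $r_i$. Hence a plan reaches $\sum_{i\in N}r_i$ if and only if $U_i=A_i$ for all $i\in H$. Since $n-k=1$, such a plan is feasible if and only if the sets $A_i$, $i\in H$, form an exact cover. This proves the claim.

Finally, add 1 to every price and $k$ to the target revenue. All prices and probabilities are then multiples of $1/m$ in $[0,2]$, so the hardness is strong. $\square$

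DSHP is polynomially solvable when only two distinct prices occur [1]. The construction above shows that three prices suffice for hardness even if they are fixed in advance.

**Corollary 1.** *DSHP is NP-hard even when $k=n-1$, the scenarios are equally likely, every first-stage price is 1, and every second-stage price is 0 or 2.*

*Proof.* Apply the reduction to sets of size three, so that $m\ge3$. After the final shift, $r_i=(2m-3)/m$ and $c_{ij}\in\{0,2\}$. Now append $m-3$ scenarios in which all prices are 0, give every scenario probability $1/(2m-3)$, and reset every $r_i$ to 1.

This multiplies each original objective coefficient in (1) by $m/(2m-3)$. The new scenarios earn nothing, and in each of them any set of at most $k$ first-stage sales can be completed. Therefore the optimal value is also multiplied by $m/(2m-3)$. $\square$

## 4 A polynomially solvable case

For constant $m$, the algorithm of [4] takes $O(k^mn^{3^{2m+1}})$ time. The dynamic program of [3, Theorem 8] takes $O(nk^{m+1}2^m)$ time. It keeps one counter for the first stage and one for each scenario, and it tries $2^m+1$ placements of each asset. In the covering model a first-stage sale affects no constraint, so the first counter can be dropped. What remains is the expansion of a single product.

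We use the standard device of polynomials over the max-plus semiring. Coefficients lie in $\mathbb{Q}\cup\{-\infty\}$, with sum $a\oplus b=\max\{a,b\}$ and product $a\odot b=a+b$. An absent monomial has coefficient $-\infty$, and a variable written alone has coefficient 0.

**Theorem 2.** *DSHP can be solved with $O(nm(n-k+1)^m)$ arithmetic operations on numbers of polynomial size. In particular, it is solvable in polynomial time for each constant $m$.*

*Proof.* Put $w_{ij}=p_jc_{ij}$ and consider the polynomial

$$
P(z_1,\dots,z_m)=\bigodot_{i=1}^n\Big(r_i\oplus\bigodot_{j=1}^m(w_{ij}\oplus z_j)\Big).
\tag{2}
$$

A term in the expansion of (2) selects, for each asset $i$, either $r_i$ (sell now) or, for every $j$, one of $w_{ij}$ (sell in scenario $j$) and $z_j$ (leave unsold in scenario $j$). Thus the terms correspond to the plans. The coefficient of a term is the revenue of its plan, and the exponent of $z_j$ is the number of assets unsold in scenario $j$. Collecting like terms keeps the largest coefficient. So the optimal value is the coefficient of $(z_1\cdots z_m)^{n-k}$ in $P$.

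To compute it, start from the constant $P_0=0$ and evaluate

$$
P_i=(r_i\odot P_{i-1})\oplus\big(P_{i-1}\odot(w_{i1}\oplus z_1)\odot\cdots\odot(w_{im}\oplus z_m)\big),\qquad i=1,\dots,n,
$$

multiplying from left to right. Exponents never decrease, so monomials with an exponent above $n-k$ can be discarded. Each of the $n(m+2)$ polynomial operations then fills a table of $(n-k+1)^m$ coefficients, at $O(1)$ arithmetic operations per entry. Every finite entry is a sum of at most $nm$ of the numbers $r_i$ and $w_{ij}$, so it has polynomial size. Tracing back the maximizing choices gives an optimal plan. $\square$

*Remark.* When $k$ is small, let $z_j$ count sales instead. The $i$-th factor of (2) becomes

$$
(r_i\odot z_1\cdots z_m)\oplus\bigodot_{j=1}^m\big((w_{ij}\odot z_j)\oplus0\big),
$$

and the optimal value is the coefficient of $(z_1\cdots z_m)^k$. The same computation then takes $O(nm(k+1)^m)$ operations.
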